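# Sharp Inefficiency Bounds for Continuous Games using Local Submodularity and Curvature Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sessa, Kamgarpour and Krause proved that the coarse correlated equilibria of a valid utility game with continuous strategies are within a factor $1+\alpha$ of optimal. Their social function is monotone DR-submodular, and $\alpha$ is its worst-case curvature on a box of twice the side lengths needed to contain the feasible set. We prove a stronger bound under weaker hypotheses. Weak DR-submodularity suffices, monotonicity is needed only below feasible outcomes, and $\alpha$ can be replaced by an *average* of $N$ local curvatures, each at most $\alpha$, where $N$ is the number of players. More generally, we bound the price of anarchy when the hypotheses hold only where at most $k$ players exceed their constraints. For $k=0$ and curvature $c$, the exact worst case is $\min\{1/(1-c),\,1+cNH_{N-1}/(N-c)\}$, where $H_n$ is the $n$-th harmonic number. For $k\ge1$, our bound is tight up to a factor $1+1/k$ for every slowly growing curvature profile. We also treat non-submodular social functions, and evaluate the bounds on budget allocation and sensor coverage.

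## 1 Introduction

Advertisers dividing a budget and sensors dividing their energy play games with continuous strategies. When such agents learn without regret, their empirical play approaches the set of coarse correlated equilibria (CCEs). The *robust price of anarchy* compares the worst CCE with the optimum of a social function.

The standard bounds on this ratio superimpose an equilibrium and an optimal outcome. At the resulting point, every player may be spending twice its budget. The guarantee then depends on the social function far outside the feasible set, where it may be saturated, decreasing, or undefined. This paper determines how much of that dependence is necessary.

### 1.1 Related work

Vetta [17] introduced valid utility games and bounded their price of anarchy by 2, and by one plus a curvature. Roughgarden's smoothness framework [14] carries such bounds over to CCEs. Maehara et al. [12] treated integer strategies.

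The closest work is by Sessa, Kamgarpour and Krause [16]. They proved the bound $1+\alpha$ for continuous strategies, stated that weak DR-submodularity is insufficient for their result, and left tightness for future work. A follow-up [15] studies social functions that change over time. The averaging there is over rounds of play, whereas ours is over regions of the domain of one function. Other extensions concern groups of players [10] and Bayesian games [7].

A separate line of work *designs* payoffs or potentials to obtain better constants [3, 6, 13]. Those guarantees concern the designed game. Ours, like that of [16], hold for all valid payoffs.

Curvature goes back to Conforti and Cornuéjols [5], with versions for non-submodular [1] and non-monotone [4] functions. In their study of greedy algorithms, Liu et al. [11] measured curvature on feasible sets only. They also showed that a monotone submodular function on these sets need not extend to all sets.

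### 1.2 Our contributions

We introduce a *curvature profile* $\kappa_0\le\dots\le\kappa_N$, where $\kappa_k$ is measured on points at which at most $k$ players exceed their constraints. For every game covered by the main theorem of [16], we obtain
$$PoA_{CCE}\le 1+\frac{\kappa_1+\dots+\kappa_N}{N}\le 1+\kappa_N\le 1+\alpha .$$
The first inequality requires no concavity along coordinates. It is the case $k=N$ of Theorem 1, which gives a bound for every $k$. Theorem 2 supplies lower bounds, already for pure equilibria and DR-submodular functions. Together they show how the constant 2 grows to about $\ln N$ as the hypotheses are restricted to the feasible set.

The main new tool is a random exchange argument (Lemma 1). It passes from one outcome to another while at most $k$ players hold both of their strategies.

### 1.3 Notation

Let $[n]=\{1,\dots,n\}$ and $H_n=\sum_{q=1}^n1/q$. Inequalities between vectors, the maximum $\vee$ and the minimum $\wedge$ are taken coordinatewise, and $e_\ell$ is a unit vector. A set $D\subseteq\mathbb R^n_+$ is *down-closed* if $0\le x\le y\in D$ implies $x\in D$. For a set of players $I$, the vector $s_I$ agrees with $s$ on the players in $I$ and is zero elsewhere. We write $I+i$ for $I\cup\{i\}$ and $I-i$ for $I\setminus\{i\}$, and set $1/0=\infty$.

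## 2 Problem formulation and examples

There are $N\ge2$ players. Player $i$ selects $s_i\in\mathcal S_i\subseteq\mathbb R^d_+$ and receives $\pi_i(s)$, where $s\in\mathcal S=\prod_i\mathcal S_i$ is the outcome. The social function $\gamma$ satisfies $\gamma(0)=0$. A distribution $\sigma$ on $\mathcal S$ is a CCE if
$$\mathbb E_\sigma[\pi_i(s)]\ge\mathbb E_\sigma[\pi_i(s_i',s_{-i})]\quad\text{for all } i \text{ and } s_i'\in\mathcal S_i .$$
All expectations are assumed to exist. The robust price of anarchy $PoA_{CCE}$ is the supremum of $\gamma(s^\star)/\mathbb E_\sigma[\gamma(s)]$ over outcomes $s^\star$ and CCEs $\sigma$.

Following [16, 17], we call the payoffs *valid* if, for all $s\in\mathcal S$ and all $i$,
$$\pi_i(s)\ge\gamma(s)-\gamma(0,s_{-i})\qquad\text{and}\qquad\sum_{j=1}^N\pi_j(s)\le\gamma(s).\tag{1}$$
The quantity $\gamma(s)-\gamma(0,s_{-i})$ is the *marginal contribution* of player $i$.

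**Example 1 (Budget allocation and sensor coverage).** When all success probabilities are below one, both applications in [16] have valid payoffs and a social function
$$\gamma(s)=\sum_t w_t\Big(1-\exp\Big(-\sum_i\lambda_{it}^\top s_i\Big)\Big),\qquad w_t\ge0,\ \lambda_{it}\in\mathbb R^d_+ .$$
In budget allocation, $t$ ranges over customers. In sensor coverage, $t$ ranges over locations and each $\lambda_{it}$ has at most one nonzero entry.

**Example 2 (A quadratic market).** Two players select $(x_i,y_i)\ge0$ with $x_i+y_i\le1$. Let
$$\gamma=x_1+x_2+\tfrac32(y_1+y_2)-x_1x_2-x_1y_2-x_2y_1 .$$
Each player receives its marginal contribution plus $x_1x_2/2$. The payoffs sum to $\gamma-x_1y_2-x_2y_1$, so they are valid. The function $\gamma$ is monotone on $\mathcal S$ and has no positive second derivative.

Against $(1,0)$, the strategy $(x,y)$ earns $(x+y)/2$. Hence both players choosing $(1,0)$ is an equilibrium. Its value is 1, while both choosing $(0,1)$ has value 3.

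*Theorem 1 is proved in Section 4. The remaining proofs for Sections 3 and 4 are in Appendix A.*

## 3 Main results

### 3.1 Robust PoA bounds

We use the two notions of diminishing returns from [2], on down-closed domains.

**Definition 1 (DR and weak DR).** A function $\gamma$ is *DR-submodular* on a down-closed set $D$ if
$$\gamma(y+\tau e_\ell)-\gamma(y)\le\gamma(x+\tau e_\ell)-\gamma(x)$$
whenever $0\le x\le y$, $\tau>0$ and $y+\tau e_\ell\in D$. It is *weakly DR-submodular* if this is required only when $x_\ell=y_\ell$.

For a box $Z=[0,z_{\max}]$, the curvature in [16] is $\alpha(Z)=1-\inf\partial^+_\ell\gamma(z)/\partial^+_\ell\gamma(0)$, with the infimum over right derivatives taken within $Z$. Theorem 1 of [16] assumes valid payoffs and a monotone DR-submodular $\gamma$ on $\mathbb R^{Nd}_+$. It states that $PoA_{CCE}\le1+\alpha(\tilde{\mathcal S})$, where $\tilde{\mathcal S}$ is such a box containing $\mathcal S+\mathcal S$. We replace this box by a chain of smaller sets.

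**Definition 2 (curvature profile).** For $0\le k\le N$, let
$$D_k=\{z\ge0:\ z\le s\vee s'\text{ for some }s,s'\in\mathcal S\text{ that differ in at most }k\text{ players}\}.$$
Suppose $\gamma$ is defined on $D_k$ and monotone on $D_0$. Its *$k$-th curvature* $\kappa_k$ is the least $\kappa\ge0$ such that
$$\gamma(y+\tau e_\ell)-\gamma(y)\ge(1-\kappa)\,[\gamma(x+\tau e_\ell)-\gamma(x)]$$
whenever $0\le x\le y$, $x_\ell=y_\ell$, $\tau>0$, $x+\tau e_\ell\in D_0$ and $y+\tau e_\ell\in D_k$. If there is no such $\kappa$, then $\kappa_k=\infty$.

The set $D_0$ is the down-closure of $\mathcal S$. The profile is nondecreasing. If $\gamma$ is monotone on $D_k$ then $\kappa_k\le1$, and in particular $\kappa_0\le1$ always. Because $x_\ell=y_\ell$, only interactions between different coordinates contribute to $\kappa_k$.

**Definition 3.** A game is *$k$-valid* if:

- i) $\gamma$ is monotone on $D_0$;
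- ii) $\gamma$ is weakly DR-submodular on $D_k$, and $\kappa_k<\infty$;
- iii) the payoffs satisfy (1).

**Theorem 1.** *Every $k$-valid game satisfies*
$$PoA_{CCE}\le\min\Big\{\frac1{1-\kappa_0},\ 1+\mu_k\Big\},\tag{2}$$
*where*
$$\mu_0=\frac{\kappa_0NH_{N-1}}{N-\kappa_0},\qquad \mu_k=\frac1N\sum_{p=1}^k\kappa_p+\kappa_k\sum_{q=k}^{N-1}\frac1q\quad(1\le k\le N).$$
*In particular, an $N$-valid game satisfies $PoA_{CCE}\le1+\frac1N\sum_{p=1}^N\kappa_p$.*

The first term in (2) comes from the familiar comparison with a separable function (see, e.g., [9]). The second term is the new bound. A $k$-valid game is also $j$-valid for every $j\le k$, so one may use the best such $j$.

**Proposition 1.** *Under the hypotheses of [16, Theorem 1], the game is $N$-valid and*
$$\mu_N\le\kappa_N\le\alpha(\tfrac12\tilde{\mathcal S})\le\alpha(\tilde{\mathcal S}).$$

**Remark 1.** Theorem 1 therefore implies [16, Theorem 1]. The difference can be maximal: $\gamma(z)=\sum_\ell\min\{z_\ell,\frac12\}$ on the unit cube has $\alpha=1$ and $\kappa_N=0$. Theorem 1 also shows that monotone weakly DR-submodular functions obey the bound 2, so the DR requirement in [16] can be dropped.

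Call a sequence $0<c_0\le\dots\le c_k\le1$ *regular* if $c_{j-1}\ge(1-1/N)c_j$ for all $j\in[k]$. This includes $c_j=g(N+j)$ for every nonzero, concave, nondecreasing $g:\mathbb R_+\to[0,1]$.

**Theorem 2.** *Let $c_0,\dots,c_k$ be regular, and let $\rho$ be the right-hand side of (2) with $c_j$ in place of $\kappa_j$. There is a $k$-valid game with the following properties:*

- *its strategy sets are convex, and $\gamma$ is monotone DR-submodular on $D_k$;*
- *$\kappa_j\le c_j$ for all $j\le k$;*
- *it has a pure Nash equilibrium $s$ and an outcome $s^\star$ such that $\gamma(s^\star)/\gamma(s)=\rho$ if $k=0$, and $\gamma(s^\star)/\gamma(s)\ge\frac k{k+1}\rho$ if $k\ge1$.*

**Corollary 1.** *Fix $c\in(0,1]$, and let $P(N,k,c)$ be the supremum of $PoA_{CCE}$ over $k$-valid games with $\kappa_k\le c$. Then*
$$P(N,0,c)=\min\Big\{\frac1{1-c},\ 1+\frac{cNH_{N-1}}{N-c}\Big\}.$$
*Moreover, if $N\to\infty$ and $k/N\to\varepsilon\in(0,1]$, then*
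$$P(N,k,c)\to\min\Big\{\frac1{1-c},\ 1+c\Big(\varepsilon+\ln\frac1\varepsilon\Big)\Big\}.$$

**Remark 2.** Remark 4 of [16] suggests that truncation preserves the bound 2 when the assumptions on $\gamma$ hold only on $\mathcal S$. This works when $\mathcal S$ is a box. Under budget constraints it fails, since $P(N,0,1)=1+\frac N{N-1}H_{N-1}$. Example 2 attains this value for $N=2$.

**Remark 3.** No bound in terms of $\alpha$ and $N$ alone improves on $1+\alpha$. A standard coverage construction, in the spirit of [13, 17], attains it. An improvement must therefore use finer information, such as the profile.

The profile is easy to bound in applications.

**Proposition 2.** *In Example 1, let $L=\max_{i,t}\sup_{s_i\in\mathcal S_i}\lambda_{it}^\top s_i$. Then $\kappa_k\le1-e^{-(N+k)L}$ for every $k$. For sensor coverage, $\kappa_N\le1-e^{-(N-1)L}$.*

### 3.2 Game-based submodular maximization

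As in [16], one can maximize $\gamma$ over $\mathcal S$ in a distributed way by paying marginal contributions and letting the players learn.

**Fact 1.** If $\gamma$ is weakly DR-submodular on $D_0$, the marginal contributions are valid payoffs.

**Corollary 2.** *Let $s^1,\dots,s^T$ be outcomes of a $k$-valid game, and let $R_i=\sup_{z\in\mathcal S_i}\sum_t[\pi_i(z,s^t_{-i})-\pi_i(s^t)]$ be the regret of player $i$. For every $s^\star\in\mathcal S$,*
$$\frac1T\sum_{t=1}^T\gamma(s^t)\ge\frac1{1+\mu_k}\Big(\gamma(s^\star)-\frac1T\sum_iR_i\Big).$$

## 4 Analysis

We first record the vector forms of our hypotheses. We then prove an exchange inequality for set functions and apply it to a pair of outcomes.

### 4.1 Local submodularity and curvature

Part (a) below is the local form of [16, Proposition 3].

**Proposition 3.** *Let $0\le x\le y$ and $v\ge0$. Suppose that $y+v\in D_k$, and that $v_\ell=0$ whenever $x_\ell<y_\ell$.*

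*(a) If $\gamma$ is weakly DR-submodular on $D_k$, then $\gamma(y+v)-\gamma(y)\le\gamma(x+v)-\gamma(x)$.*

*(b) If $\kappa_k<\infty$ and $x+v\in D_0$, then $\gamma(y+v)-\gamma(y)\ge(1-\kappa_k)[\gamma(x+v)-\gamma(x)]$.*

View a pair $(I,J)$ of subsets of $[N]$ as a subset of two disjoint copies of $[N]$. Let $\mathcal P_k=\{(I,J):|I\cap J|\le k\}$. A function on $\mathcal P_k$ is *submodular* if the marginal value of an element does not increase when the set receiving it grows, provided all sets involved lie in $\mathcal P_k$.

**Lemma 1.** *Let $0\le\kappa_0\le\dots\le\kappa_k$ be real numbers with $\kappa_0\le1$. Let $f:\mathcal P_k\to\mathbb R$ be submodular with $f(\emptyset,\emptyset)=0$. Suppose that*
$$f(I',J)-f(I'-i,J)\ge(1-\kappa_{|I'\cap J|})\,[f(I,\emptyset)-f(I-i,\emptyset)]\tag{3}$$
*whenever $i\in I\subseteq I'$ and $(I',J)\in\mathcal P_k$. Put $h(I,J)=f(I,J)-f(I,\emptyset)$. Then*
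$$f(\emptyset,[N])\le\sum_{i=1}^Nh([N]-i,\{i\})+\mu_k\,f([N],\emptyset).$$

*Proof.* **Two inequalities.** For $i\notin I$ and $(I+i,J)\in\mathcal P_k$, rearranging (3) gives
$$h(I,J)\le h(I+i,J)+\kappa_{|(I+i)\cap J|}\,[f(I+i,\emptyset)-f(I,\emptyset)].\tag{4}$$
For $(I,J)\in\mathcal P_k$, the function $h(I,\cdot)$ is submodular on subsets of $J$ and vanishes at $\emptyset$. Telescoping gives $\sum_{j\in J}[h(I,J)-h(I,J-j)]\le h(I,J)$. For $|J|\ge2$, this is Han's inequality [8]:
$$\frac{h(I,J)}{|J|}\le\frac1{|J|}\sum_{j\in J}\frac{h(I,J-j)}{|J|-1}.\tag{5}$$

**Levels.** Let $G_p$ be the average of $f(I,\emptyset)$ over sets of size $p$, and let $\Delta_p=G_p-G_{p-1}$. This is the expected marginal value of a random element given $p-1$ random others. By submodularity, $\Delta_1\ge\dots\ge\Delta_N$.

Put
$$m_p=\min\{p,k\},\qquad q_p=N-p+m_p,\qquad n=\begin{cases}N,&k\ge1,\\ N-1,&k=0.\end{cases}\tag{6}$$
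For $0\le p\le n$, *level $p$* consists of the pairs with $|I|=p$, $I\cup J=[N]$ and $|I\cap J|=m_p$. These pairs have $|J|=q_p\ge1$, and permutations of the players act transitively on them. Let $A_p$ be the average of $h(I,J)/q_p$ over level $p$. We claim that
$$A_{p-1}\le A_p+\frac{\kappa_{m_p}}{q_p}\Delta_p\qquad(1\le p\le n).\tag{7}$$

Draw $(I,J)$ uniformly from level $p-1$. If $p\le k$, then $J=[N]$. Add a uniform $i\notin I$ to $I$ and take expectations in (4). This gives (7).

If $p>k$, then $|J|=q_p+1$. Draw $j$ uniformly from $J$, and choose $i$ as follows:

- If $j\notin I$, let $i=j$. Then $(I+i)\cap(J-j)=I\cap J$.
- If $j\in I$, draw $i$ uniformly from the nonempty set $[N]\setminus I\subseteq J$. Then $(I+i)\cap(J-j)=(I\cap J)-j+i$.

In both cases $(I+i,J-j)$ belongs to level $p$. Its law is invariant under permutations, so it is uniform on that level. By (5) and then (4),
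$$A_{p-1}\le\frac{\mathbb E\,h(I,J-j)}{q_p}\le\frac{\mathbb E\,h(I+i,J-j)+\kappa_k\Delta_p}{q_p}.$$
This proves (7).

**Endpoints.** We have $NA_0=f(\emptyset,[N])$. Write $M=\sum_ih([N]-i,\{i\})$. If $k=0$, then $NA_n=M$ by definition. If $k\ge1$, submodularity gives, for $|J|=k$,
$$h([N],J)\le\sum_{j\in J}h([N],\{j\})\le\sum_{j\in J}h([N]-j,\{j\}).$$
Averaging over $J$ yields $NA_n\le M$.

**Summation.** The weights $\omega_p=N\kappa_{m_p}/q_p$ are nondecreasing, while $\Delta_p$ is nonincreasing. Summing (7) and applying Chebyshev's sum inequality,
$$f(\emptyset,[N])\le M+\sum_{p=1}^n\omega_p\Delta_p\le M+\frac{G_n}{n}\sum_{p=1}^n\omega_p .$$
For $k\ge1$, the last term equals $\mu_kG_N$.

For $k=0$, it equals $\kappa_0NH_{N-1}G_{N-1}/(N-1)$. By (3),
$$\Delta_N\ge(1-\kappa_0)\Delta_1\ge(1-\kappa_0)\frac{G_{N-1}}{N-1}.$$
Hence $G_N\ge(N-\kappa_0)G_{N-1}/(N-1)$, and the last term is at most $\mu_0G_N$. Since $G_N=f([N],\emptyset)$, the lemma follows. ∎

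### 4.2 Proof of Theorem 1

Fix $s,s^\star\in\mathcal S$. We treat their common part separately, as is done for sets in [6, 17]. Put
$$u=s\wedge s^\star,\qquad a=s-u,\qquad b=s^\star-u,\qquad f(I,J)=\gamma(u+a_I+b_J)-\gamma(u).$$

At the point $u+a_I+b_J$, a player in $I\cap J$ holds $s_i\vee s_i^\star$. Every other player holds $s_i$, $s_i^\star$ or $u_i$. The point therefore lies in $D_{|I\cap J|}$. The $2N$ vectors $a_{\{i\}},b_{\{i\}}$ are nonnegative and have pairwise disjoint supports. So Proposition 3(a) shows that $f$ is submodular on $\mathcal P_k$, and Proposition 3(b) gives (3). Lemma 1 yields
$$\sum_i[\gamma(s_i^\star,s_{-i})-\gamma(u_i,s_{-i})]\ge\gamma(s^\star)-\gamma(u)-\mu_k[\gamma(s)-\gamma(u)].\tag{8}$$

Next apply Proposition 3(b) on $D_0$ with $x=u_{[i-1]}$, $y=(0,s_{-i})$ and $v=u_{\{i\}}$. Summing over $i$ gives
$$\sum_i[\gamma(u_i,s_{-i})-\gamma(0,s_{-i})]\ge(1-\kappa_0)\gamma(u).\tag{9}$$

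We have $\gamma(u)\ge0$. Also $\mu_k\ge\kappa_0$: this is immediate for $k=0$, and for $k\ge1$ the number $\mu_k$ is the average of the weights $\omega_p\ge\kappa_0$. Adding (8) and (9) and using (1),
$$\sum_i\pi_i(s_i^\star,s_{-i})\ge\gamma(s^\star)-\mu_k\gamma(s)+(\mu_k-\kappa_0)\gamma(u)\ge\gamma(s^\star)-\mu_k\gamma(s).\tag{10}$$

Similarly, (1), Proposition 3(b) with $x=0$, and Proposition 3(a) give
$$\sum_i\pi_i(s_i^\star,s_{-i})\ge(1-\kappa_0)\sum_i\gamma(s^\star_{\{i\}})\ge(1-\kappa_0)\gamma(s^\star).\tag{11}$$

The last step is Roughgarden's [14]. For any CCE $\sigma$,
$$\mathbb E_\sigma[\gamma(s)]\ge\sum_i\mathbb E_\sigma[\pi_i(s)]\ge\sum_i\mathbb E_\sigma[\pi_i(s_i^\star,s_{-i})].\tag{12}$$
Substituting (10) and (11) into (12) gives the two bounds in (2). ∎

## 5 Extension to the non-submodular case

Submodularity may fail among the variables of one player, or across players. We treat the two cases in turn, with proofs in Appendix B.

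In the first case, the bound for $k=0$ is unchanged. The hypothesis below is orthant submodularity in the sense of [18], and it places no restriction on interactions within a player's strategy.

**Theorem 3.** *Suppose the payoffs are valid and, for every $s\in\mathcal S$, the set function $I\mapsto\gamma(s_I)$ is monotone and submodular. Let $c\in[0,1]$ satisfy $\gamma(s)-\gamma(0,s_{-i})\ge(1-c)\gamma(s_{\{i\}})$ for all $s\in\mathcal S$ and all $i$. Then*
$$PoA_{CCE}\le\min\Big\{\frac1{1-c},\ 1+\frac{cNH_{N-1}}{N-c}\Big\},$$
*and this bound is attained for every $N$ and $c$.*

For the second case, [16, Theorem 2] gives $1+1/\eta$, where $\eta$ is a submodularity ratio, with no dependence on curvature. Definition 2 allows such a dependence.

**Theorem 4.** *Suppose the payoffs are valid, $\gamma$ is monotone on $D_N$, and $\gamma$ is weakly DR-submodular there in each player's own variables whenever the other strategies are feasible. Let $\eta\in(0,1]$ satisfy*
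$$\sum_i[\gamma(s_i\vee s_i',s_{-i})-\gamma(s)]\ge\eta\,[\gamma(s\vee s')-\gamma(s)]\qquad(s,s'\in\mathcal S).\tag{13}$$
*Then $PoA_{CCE}\le\kappa_N+1/\eta$.*

The ratio in [16] is defined by (13) with sums in place of maxima. If $\mathcal S$ is down-closed, that condition implies (13), because $s\vee s'-s\in\mathcal S$. For such strategy sets, Theorem 4 strengthens [16, Theorem 2].

## 6 Numerical results

We evaluate the closed-form bounds on instances of Example 1. No simulation is involved.

### 6.1 Continuous budget allocation game

Take $N=10$ advertisers with unit budgets, unit costs and unit caps. Each customer is connected to 20 channels, and all activation probabilities equal $\bar p$. Proposition 1 of [16] gives $\alpha=1-(1-\bar p)^{400}$. Our Proposition 2 gives $\kappa_k\le1-(1-\bar p)^{10+k}$. The resulting upper bounds on $PoA_{CCE}$ are as follows, to three decimals.

| $\bar p$ | $1+\alpha$ [16] | $1+\kappa_N$ | $1+\mu_N$ | $1/(1-\kappa_0)$ |
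|---|---|---|---|---|
| 0.01 | 1.982 | 1.182 | 1.144 | **1.106** |
| 0.05 | 2.000 | 1.642 | **1.544** | 1.670 |
| 0.10 | 2.000 | 1.878 | **1.796** | 2.868 |

### 6.2 Sensor coverage with continuous assignments

The instance in [16] has five sensors, unit caps and detection probability $0.05$. There $\alpha=1-0.95^{10}\approx0.401$, whereas $\kappa_N\le1-0.95^4\approx0.185$. The fraction of the optimum guaranteed at every CCE rises from about $0.71$ to about $0.84$.

## 7 Conclusions and future work

The inefficiency of a valid utility game is controlled by an average of local curvatures, and weak diminishing returns suffice. Restricting the hypotheses to points where few players exceed their constraints costs a logarithmic term, which cannot be avoided.

The bound is exact for $k=0$, and asymptotically exact for regular profiles as $k\to\infty$. We have not determined the exact value for small positive $k$, or for profiles that are not regular. The particular payoffs of Example 1 may also admit bounds below the worst case over all valid payoffs.

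## References

[1] A. Bian, J. Buhmann, A. Krause, S. Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. ICML, 2017.

[2] A. Bian, B. Mirzasoleiman, J. Buhmann, A. Krause. Guaranteed non-convex optimization: submodular maximization over continuous domains. AISTATS, 2017.

[3] R. Chandan, D. Paccagnan, J. Marden. Tractable mechanisms for computing near-optimal utility functions. AAMAS, 2021.

[4] Y. Chen, A. Kuhnle. Curvature beyond positivity: greedy guarantees for arbitrary submodular functions. arXiv:2605.07902.

[5] M. Conforti, G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm. Discrete Applied Mathematics, 1984.

[6] Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. arXiv:1204.4526.

[7] K. Fujii. The power of mediators: price of anarchy and stability in Bayesian games with submodular social welfare. arXiv:2506.02655.

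[8] T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. Information and Control, 1978.

[9] R. Iyer, S. Jegelka, J. Bilmes. Curvature and optimal algorithms for learning and minimizing submodular functions. NIPS, 2013.

[10] Y. Liu, E. Chong, A. Pezeshki. Performance bounds for Nash equilibria in submodular utility systems with user groups. arXiv:1603.04893.

[11] Y. Liu, E. Chong, A. Pezeshki. Improved bounds for the greedy strategy in optimization problems with curvature. arXiv:1705.04195.

[12] T. Maehara, A. Yabe, K. Kawarabayashi. Budget allocation problem with multiple advertisers: a game theoretic view. ICML, 2015.

[13] D. Paccagnan, J. Marden. Utility design for distributed resource allocation, Part II. arXiv:1807.01343.

[14] T. Roughgarden. Intrinsic robustness of the price of anarchy. Journal of the ACM, 2015.

[15] P. G. Sessa, I. Bogunovic, A. Krause, M. Kamgarpour. Online submodular resource allocation with applications to rebalancing shared mobility systems. ICML, 2021.

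[16] P. G. Sessa, M. Kamgarpour, A. Krause. Bounding inefficiency of equilibria in continuous actions games using submodularity and curvature. AISTATS, 2019. arXiv:1903.00950.

[17] A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. FOCS, 2002.

[18] J. Ward, S. Živný. Maximizing k-submodular functions and beyond. arXiv:1409.1399.

## A Supplementary material for Sections 3–4

### A.1 Proofs of Proposition 3 and Fact 1

Add the nonzero coordinates of $v$ to both $x$ and $y$, one at a time. Just before coordinate $\ell$ is increased, the two current points are ordered and agree in that coordinate. Since $D_0$ and $D_k$ are down-closed, Definition 1 (for (a)) or Definition 2 (for (b)) applies at each step. Summing proves the proposition.

For Fact 1, part (a) gives $\gamma(s)-\gamma(0,s_{-i})\le\gamma(s_{[i]})-\gamma(s_{[i-1]})$. The right-hand sides sum to $\gamma(s)$. ∎

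### A.2 Proof of Proposition 1

The box $Z=\frac12\tilde{\mathcal S}$ contains $\mathcal S$, and hence $D_N$. Proposition 5 of [16] states that a monotone DR-submodular $\gamma$ with $\gamma(0)=0$ satisfies $\gamma(y+v)-\gamma(y)\ge(1-\alpha(Z))\gamma(v)$ whenever $y,v,y+v\in Z$. For $x,y,\ell,\tau$ as in Definition 2, this and the DR property give
$$\gamma(y+\tau e_\ell)-\gamma(y)\ge(1-\alpha(Z))\gamma(\tau e_\ell)\ge(1-\alpha(Z))[\gamma(x+\tau e_\ell)-\gamma(x)].$$
Thus $\kappa_N\le\alpha(Z)$, and the game is $N$-valid. The other two inequalities hold because the profile is nondecreasing and $Z\subseteq\tilde{\mathcal S}$. ∎

### A.3 Proof of Theorem 2

Let $\mathcal S_i=\{(x_i,y_i)\ge0:x_i+y_i\le1\}$. Then $D_j$ consists of the points of $[0,1]^{2N}$ with $x_i+y_i>1$ for at most $j$ players. Let $s$ be the outcome in which all players choose $(1,0)$, and $s^\star$ the one in which all choose $(0,1)$.

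**From set functions to continuous functions.** Let $f$ be submodular on $\mathcal P_k$ with $f(\emptyset,\emptyset)=0$. Suppose there are $B_1,B_2>0$ with the following property. For every $j\le k$ and $r\in\{1,2\}$, the marginal values within $\mathcal P_j$ of elements of the $r$-th copy of $[N]$ lie in $[(1-c_j)B_r,B_r]$.

We use a variant of the multilinear extension. For independent $U_i$ uniform on $(0,1)$, put
$$I(z)=\{i:U_i<x_i\},\qquad J(z)=\{i:U_i>1-y_i\},\qquad\gamma(z)=\mathbb E\,f(I(z),J(z)).$$
A player can lie in both sets only if $x_i+y_i>1$. So $z\in D_j$ implies $(I(z),J(z))\in\mathcal P_j$, and $\gamma$ is defined on $D_k$.

Increasing $x_i$ by $\tau$ within $D_k$ changes $\gamma$ by
$$\int_0^\tau\mathbb E\big[f(I(z)+i,J(z))-f(I(z),J(z))\ \big|\ U_i=x_i+\xi\big]\,d\xi .$$
Under this conditioning, $i\notin I(z)$, and $i\in J(z)$ exactly when $x_i+y_i+\xi>1$. For fixed $\xi$ and fixed $(U_l)_{l\ne i}$, the conditioned pair therefore grows with $z$. By submodularity of $f$, the increment is nonincreasing in $z$. The same argument applies to $y_i$, conditioning on $U_i=1-y_i-\xi$. Hence $\gamma$ is DR-submodular on $D_k$.

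Within $D_j$, the increments lie in $[(1-c_j)B_r\tau,B_r\tau]$. So $\gamma$ is monotone and $\kappa_j\le c_j$. Finally, on $\mathcal S$ the function $\gamma$ is affine in each player's strategy.

**Parameters.** Compute $\mu_k$ from $c_0,\dots,c_k$, and use the notation (6). Put
$$\theta=\frac{\rho-1}{\mu_k}\in(0,1],\qquad\phi_p=\frac{\theta c_{m_p}}{q_p}\quad(1\le p\le n),\qquad\Phi_p=\sum_{r=1}^p\phi_r .$$
The sequence $\phi_p$ is positive and nondecreasing, and $(1-c_0)\rho\le1$. We claim that
$$|J|\,\phi_{|I|}\le c_{|I\cap J|}\qquad\text{for }(I,J)\in\mathcal P_k,\ 1\le|I|\le n.\tag{14}$$

Let $p=|I|$. Since $|J|\le N-p+|I\cap J|$, it suffices to prove $(N-p+j)\phi_p\le c_j$ for $0\le j\le m_p$. This holds at $j=m_p$ because $\theta\le1$. If it holds at some $j\ge1$, then $N-p+j\le N$ and regularity give
$$(N-p+j-1)\phi_p\le(1-\tfrac1N)(N-p+j)\phi_p\le(1-\tfrac1N)c_j\le c_{j-1}.$$
Downward induction proves (14).

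**The case $k\ge1$.** Here $\Phi_N=\theta\mu_k=\rho-1$. Define
$$f(I,J)=(1+\phi_N)|I|+|J|(\rho-\Phi_{|I|}).$$
At $(I,J)$, an element of $I$ has marginal value $1+\phi_N-|J|\phi_{|I|}$. An element of $J$ has marginal value $\rho-\Phi_{|I|}\in[1,\rho]$. Both are nonincreasing in $|I|$ and $|J|$, so $f$ is submodular. By (14) and $(1-c_0)\rho\le1$, the required ranges hold with $B_1=1+\phi_N$ and $B_2=\rho$.

Pay marginal contributions, which are valid by Fact 1. Against $s_{-i}$, the strategy $(x,y)$ earns
$$x(1+\phi_N)+y(\rho-\Phi_{N-1})=(x+y)(1+\phi_N).$$
So $s$ is a Nash equilibrium. We have $\gamma(s^\star)/\gamma(s)=\rho/(1+\phi_N)$, and $\phi_N=\theta c_k/k\le1/k$.

**The case $k=0$.** Put $\beta=1-c_0/N$. Then $\Phi_{N-1}=\theta c_0H_{N-1}=\beta(\rho-1)$. Define
$$f(I,J)=|I|+|J|(\beta\rho-\Phi_{|I|})\quad(|I|<N),\qquad f([N],\emptyset)=N-c_0 .$$
If $|I|<N$, an element of $I$ has marginal value $1-|J|\phi_{|I|}$, which lies in $[1-c_0,1]$ by (14). If $I=[N]$, its marginal value is $1-c_0$. An element of $J$ has marginal value $\beta\rho-\Phi_{|I|}\in[\beta,\beta\rho]$. Thus $f$ is submodular, and the required ranges hold with $B_1=1$ and $B_2=\beta\rho$.

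Use the payoffs
$$\pi_i(z)=\gamma(z)-\gamma(0,z_{-i})+c_0\big(1-\tfrac1N\big)\prod_{l=1}^Nx_l .$$
The first condition in (1) is clear. The function $\gamma-\sum_i\pi_i$ is affine in each player's strategy, so the second condition need only be checked at the vertices of $\mathcal S$. At $s$, every payoff is $\beta$ and $\gamma(s)=N\beta$. At every other vertex the product vanishes, and Fact 1 applies.

Against $s_{-i}$, the strategy $(x,y)$ earns $\beta(x+y)$. Hence $s$ is a Nash equilibrium, and $\gamma(s^\star)=N\beta\rho=\rho\,\gamma(s)$. ∎

### A.4 Proofs of Corollaries 1 and 2

The right-hand side of (2) is nondecreasing in each $\kappa_j$. Apply Theorems 1 and 2 with the constant profile $c$, which is regular. This determines $P(N,0,c)$. If $N\to\infty$ and $k/N\to\varepsilon>0$, then $k/(k+1)\to1$ and $\sum_{q=k}^{N-1}1/q\to\ln(1/\varepsilon)$, which gives the limit.

For Corollary 2, (1) and the definition of regret give
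$$\sum_t\gamma(s^t)\ge\sum_t\sum_i\pi_i(s_i^\star,s^t_{-i})-\sum_iR_i .$$
Apply (10) in each round and rearrange. ∎

### A.5 Proof of Remark 3

Use the strategy sets and the outcomes $s,s^\star$ of Appendix A.3. With indices modulo $N$, let
$$\gamma=\sum_i\big[(1-\alpha)x_i+y_i+\alpha\min\{1,x_i+y_{i+1}\}\big].$$
This function is monotone DR-submodular on $\mathbb R^{2N}_+$ and has curvature $\alpha$. Pay marginal contributions. Against $s_{-i}$, the strategy $(x,y)$ earns $x+y$, so $s$ is an equilibrium. Finally, $\gamma(s)=N$ and $\gamma(s^\star)=(1+\alpha)N$. ∎

### A.6 Proof of Proposition 2

Write $\lambda_t=(\lambda_{1t},\dots,\lambda_{Nt})$, and take $x,y,\ell,\tau$ as in Definition 2. The increment of the $t$-th summand at $y$ equals its nonnegative increment at $x$ multiplied by $\exp(-\lambda_t^\top(y-x))$. Since $y\in D_k$, at most $k$ players contribute up to $2L$ to $\lambda_t^\top y$, and the others contribute at most $L$. The multiplier is therefore at least $e^{-(N+k)L}$.

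In sensor coverage, consider a summand that depends on coordinate $\ell$. It depends on no other coordinate of the same player, and $x_\ell=y_\ell$. That player therefore contributes nothing to $\lambda_t^\top(y-x)$. Each other player contributes through a single coordinate, and hence at most $L$ on $D_N$. The multiplier is at least $e^{-(N-1)L}$. Summing over $t$ proves both claims. ∎

## B Supplementary material for Section 5

### B.1 Proof of Theorem 3

Fix $s,s^\star\in\mathcal S$, and define $f(I,J)=\gamma(s_I+s^\star_J)$ on $\mathcal P_0$. For $(I',J)\in\mathcal P_0$, let $z$ be the outcome that agrees with $s^\star$ on $J$ and with $s$ elsewhere. On subsets of $(I',J)$, the function $f$ is a restriction of $K\mapsto\gamma(z_K)$. Hence $f$ is submodular. For $i\in I\subseteq I'$,
$$f(I',J)-f(I'-i,J)\ge\gamma(z)-\gamma(0,z_{-i})\ge(1-c)\gamma(s_{\{i\}})\ge(1-c)[f(I,\emptyset)-f(I-i,\emptyset)].$$
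So Lemma 1 applies with $k=0$ and $\kappa_0=c$. By (1),
$$h([N]-i,\{i\})=\gamma(s_i^\star,s_{-i})-\gamma(0,s_{-i})\le\pi_i(s_i^\star,s_{-i}).$$
We obtain $\sum_i\pi_i(s_i^\star,s_{-i})\ge\gamma(s^\star)-\mu_0\gamma(s)$. Inequality (11) also holds with $c$ in place of $\kappa_0$, by the definition of $c$ and submodularity of $K\mapsto\gamma(s^\star_K)$. Now apply (12).

For $c>0$, the game of Theorem 2 with $k=0$ and $c_0=c$ satisfies the hypotheses by Proposition 3, and it attains the bound. For $c=0$, the bound equals 1. ∎

### B.2 Proof of Theorem 4

Fix $s,s^\star\in\mathcal S$ and let $u=s\wedge s^\star$. Monotonicity gives $\kappa_0\le\kappa_N\le1$. Proposition 3(b) and inequality (9) do not use submodularity, so both remain available.

Proposition 3(b) with $x=u$, $y=s^\star$ and $v=s-u$ gives
$$\gamma(s^\star)-\kappa_N\gamma(s)\le[\gamma(s\vee s^\star)-\gamma(s)]+(1-\kappa_N)\gamma(u).$$
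By (13) and Proposition 3(a), applied in each player's own variables,
$$\eta\,[\gamma(s\vee s^\star)-\gamma(s)]\le\sum_i[\gamma(s_i^\star,s_{-i})-\gamma(u_i,s_{-i})].$$
By (9), $\eta\le1$ and $\gamma(u)\ge0$,
$$\eta(1-\kappa_N)\gamma(u)\le\sum_i[\gamma(u_i,s_{-i})-\gamma(0,s_{-i})].$$
Combining these three inequalities with (1) yields
$$\sum_i\pi_i(s_i^\star,s_{-i})\ge\eta\gamma(s^\star)-\eta\kappa_N\gamma(s).$$
By (12), $PoA_{CCE}\le(1+\eta\kappa_N)/\eta=\kappa_N+1/\eta$. ∎
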